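# At the End of a Pass: Minimax Error and the Finite-Population Correction for Smooth Finite Sums

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how well a randomized algorithm can minimize an average of $n$ convex $L$-smooth functions with at most $T$ component gradients. The dimension is unrestricted, and the gradient variance at the optimum is at most $G$.

Suppose that the components are $\mu$-strongly convex, that $n$ is large compared with $\kappa=L/\mu\ge2$, and that the initial distance satisfies a mild condition. We determine the minimax error up to absolute constants for all $n/2\le T\le 3n/2$. It follows the finite-population correction of sampling without replacement until about $\sqrt{n\kappa}$ evaluations before the end of the pass. At $T=n$ it has order $G\sqrt\kappa/(\mu n^{3/2})$. For each fixed non-integer $c>1/2$, the error after $c$ passes has order $(G/L)(\kappa/n)^{\lceil c\rceil}$. At integer $c$ the exponent is $c+c/(c+1)$, with bounds that match within a factor $O((\kappa\log n)^{c-1})$.

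Without strong convexity, and with the other parameters fixed, the minimax error at $T=n$ has order $n^{-5/8}$.

## 1 Introduction

Many learning procedures require the solution of

$$\min_{x\in\mathbb R^d} f(x)=\frac1n\sum_{i=1}^n f_i(x),\tag{1}$$

with smooth convex components. When $n$ is large, the budget is often a small number of passes, where a pass means $n$ gradient evaluations.

Lei and Jordan [9] showed that their SCSG method reaches moderate accuracy in less than one pass. Their analysis is built on the quantity $G_n=\frac1n\sum_i\|\nabla f_i(x^*)\|^2$. A batch of $B$ components drawn without replacement has gradient variance

$$\frac{n-B}{(n-1)B}\,G_n\tag{2}$$

at the optimum. The factor $n-B$ suggests that the noise should fade as the first pass ends. SCSG does not realize this gain, since it spends further evaluations on every batch. Within one pass, its guarantees are no better in order than the streaming rates $1/n$ and $1/\sqrt n$ for strongly convex and general convex problems.

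How much better can an algorithm do? Existing finite-sum lower bounds [1, 6, 15] locate the required number of evaluations up to a constant factor. They do not separate the budgets $0.9n$, $n$ and $1.1n$. We show that these budgets give three different powers of $n$. With the other parameters fixed, the minimax errors are $n^{-1}$, $n^{-3/2}$ and $n^{-2}$ in the strongly convex case. In the general convex case they are $n^{-1/2}$, $n^{-5/8}$ and $n^{-3/4}$.

The middle rate comes from a tradeoff. Leaving $k$ components unread costs about $kG_n/(\mu n^2)$, as (2) predicts. However, the gradients that were read were taken at inaccurate points. Using the $k$ saved evaluations to correct them leaves an error of about $\kappa G_n/(\mu nk)$. The two costs balance at $k=\sqrt{n\kappa}$. We give an algorithm that achieves this balance, and an example on which every algorithm pays one of the two costs.

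Section 2 gives the model and the algorithm, Section 3 states the results, and Section 4 discusses their limits. Appendix A reviews earlier work and Appendix B contains the proofs.

## 2 Notation, Assumptions and Algorithm

We write $a\wedge b=\min\{a,b\}$ and $a_+=\max\{a,0\}$. The symbols $\lesssim$ and $\asymp$ hide constants that depend only on the integer $r$ introduced below. We use two assumptions.

**A1** Each $f_i$ is convex with $L$-Lipschitz gradient. Some minimizer $x^*$ of $f$ satisfies $\|x_0-x^*\|^2\le D_0$ and $G_n\le G$.

**A2** Each $f_i$ is $\mu$-strongly convex.

An algorithm knows $x_0$ and all these parameters. It makes at most $T$ queries $(i,x)$, each returning $(f_i(x),\nabla f_i(x))$, and outputs $\hat x$. Its choices may be randomized and adaptive, and no span condition is imposed. The minimax error is

$$\mathcal E(T)=\inf_{\text{algorithms}}\ \sup_{d,\,f_1,\dots,f_n}\ \mathbb E\big(f(\hat x)-f(x^*)\big).$$

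Under **A1** and **A2** we put $\kappa=L/\mu$. Under **A1** alone we put $\mu=0$ and $\kappa=L\sqrt{nD_0/G}$. For an integer $r\ge1$ with $|T-rn|\le n/2$, define

$$\rho=\frac\kappa n,\qquad \delta_0=\rho^{1/(r+1)},\qquad \delta=\Big|\frac Tn-r\Big|+\delta_0,\qquad 
\psi=\begin{cases}\delta^r,&T\le rn,\\ \rho/\delta,&T\ge rn.\end{cases}\tag{3}$$

The two expressions for $\psi$ agree at $T=rn$.

Algorithm 1 keeps a table of gradients $\alpha_i$ with mean $\bar\alpha$. It also keeps a reserve $U$ of components that are read late in each pass and skipped in the last one. Its integer parameters are

$$h=\Big\lfloor\frac n{12r}\Big\rfloor,\qquad m=\Big\lfloor\frac{\delta n}{12r}\Big\rfloor,\qquad k=\begin{cases}\lceil3\delta n/2\rceil,&T<(r+\delta_0)n,\\0,&\text{otherwise.}\end{cases}$$

A *run* of length $N$ along directions $\nu_t$ performs $x_{t+1}=\Pi_{\mathcal X}(x_t-\eta_t\nu_t)$ for $t=1,\dots,N$. It returns $\sum_{t\le N}tx_t/\sum_{t\le N}t$. The set $\mathcal X$, the stepsizes and the starting point $y_0$ are given in Appendices B.2 and B.3. Computing $y_0$ takes at most $m$ queries.

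**Algorithm 1**

Independently draw a uniform set $U$ of $k$ indices and ordered samples $I_1,\dots,I_r$, each consisting of $h$ indices drawn without replacement. Redraw all of them until $|U\cap\bigcup_jI_j|\le k/6$. Set all $\alpha_i=0$. For $j=1,\dots,r$, writing $I_j=(i_1,\dots,i_h)$:

1. **Sweep.** From $y_{j-1}$, make a run of length $h$ along $\nabla f_{i_t}(x_t)-\alpha_{i_t}+\bar\alpha$, and call the result $\bar x$. After the run, store $\alpha_{i_t}\leftarrow\nabla f_{i_t}(x_t)$ for all $t$ and set $U\leftarrow U\setminus I_j$.
2. **Fill.** Set $\alpha_i\leftarrow\nabla f_i(\bar x)$ for $i\notin I_j\cup U$.
3. **Correct.** Let $p$ be the equal mixture of three distributions: uniform on all indices, uniform on $U$ (on all indices if $U$ is empty), and mass proportional to $t^{-1/2}$ at $i_t$. From $\bar x$, make a run of length $m$ along $\bar\alpha+(\nabla f_i(x_t)-\alpha_i)/(np_i)$, with independent draws $i\sim p$. Call the result $y_j$.
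4. **Refresh.** If $j<r$, set $\alpha_i\leftarrow\nabla f_i(y_j)$ for $i\in U\cup\{i_1,\dots,i_m\}$.

**Output:** $y_r$.

## 3 Minimax Analysis

All upper bounds in this section are attained by Algorithm 1.

### 3.1 Non-Strongly Convex Case

**Theorem 1** *There is an absolute constant $C$ with the following property. Assume **A1** and $1\le\kappa=L\sqrt{nD_0/G}\le n/C$. Then for $r=1$ and $n/2\le T\le3n/2$,*

$$\mathcal E(T)\asymp\sqrt{\frac{D_0G}{n}\,\psi}.$$

Substituting $T=n-1$ and $T=n$ gives the best accuracy available within one pass.

**Corollary 1** *Under the conditions of Theorem 1,*

$$\mathcal E(n-1)\asymp\mathcal E(n)\asymp\left(\frac{L^2G^3D_0^5}{n^5}\right)^{1/8}.$$

### 3.2 Strongly Convex Case

**Theorem 2** *For each $r\ge1$ there is a constant $C_r$ with the following property. Assume **A1**, **A2** and*

$$\kappa\ge2,\qquad D_0\ge\frac{G}{\mu^2n},\qquad n\ge C_r\,\kappa\log^2\Big(e+\frac{\mu LD_0}{G}\Big).$$

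*Then for $|T-rn|\le n/2$,*

$$\frac GL\rho^r\psi\ \lesssim\ \mathcal E(T)\ \lesssim\ \Big\{\Big(\kappa\wedge\frac1\delta\Big)\log\frac e\delta\Big\}^{r-1}\frac GL\rho^r\psi.$$

The extra factor equals one when $r=1$, and it is bounded when $T/n$ stays away from the integers. The next two corollaries follow by substitution in (3).

**Corollary 2** *Under the conditions of Theorem 2 with $r=1$,*

$$\mathcal E(T)\asymp\frac{G}{\mu n}\times\begin{cases}\dfrac{n-T+\sqrt{n\kappa}}{n},&n/2\le T\le n,\\[2ex]\dfrac{\kappa}{T-n+\sqrt{n\kappa}},&n\le T\le3n/2.\end{cases}$$

*In particular, $\mathcal E(n-1)\asymp\mathcal E(n)\asymp G\sqrt\kappa/(\mu n^{3/2})$.*

For $n/2\le T<n$, the error therefore has the order of the finite-population expression $\frac{n-T}{(n-1)T}\cdot\frac G\mu$ precisely when $n-T\gtrsim\sqrt{n\kappa}$.

**Corollary 3** *Fix $c>1/2$ and assume the conditions of Theorem 2, with all constants allowed to depend on $c$. If $c$ is not an integer, then*

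$$\mathcal E(\lfloor cn\rfloor)\asymp\frac GL\Big(\frac\kappa n\Big)^{\lceil c\rceil}.$$

*If $c$ is an integer, then*

$$\frac GL\Big(\frac\kappa n\Big)^{c+\frac c{c+1}}\lesssim\mathcal E(cn)\lesssim(\kappa\log n)^{c-1}\,\frac GL\Big(\frac\kappa n\Big)^{c+\frac c{c+1}}.$$

Thus $1.01$ and $1.99$ passes give the same minimax rate. The exponent changes only at whole numbers of passes, even though algorithms may query components in any order and with any repetitions.

## 4 Discussion

Our bounds are tight in all parameters around the first pass. Near later whole passes, the factor displayed in Theorem 2 remains open. Without strong convexity we have treated only $n/2\le T\le3n/2$.

Algorithm 1 stores $n$ vectors and uses the problem parameters. Its strongly convex analysis requires **A2** for every component. The lower bounds use a dimension that grows with $n$, and they do not exclude faster rates for narrower classes such as quadratics.

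## A Comparison to Existing Results

| Budget | Strongly convex: SGD, SCSG | Strongly convex: minimax | Convex: SGD, SCSG | Convex: minimax |
|---|---|---|---|---|
| $0.9n$ | $n^{-1}$ | $n^{-1}$ | $n^{-1/2}$ | $n^{-1/2}$ |
| $n$ | $n^{-1}$ | $n^{-3/2}$ | $n^{-1/2}$ | $n^{-5/8}$ |
| $1.1n$ | $n^{-1}$ | $n^{-2}$ | $n^{-1/2}$ | $n^{-3/4}$ |

Table 1: Error as $n\to\infty$ with the other parameters fixed. The SGD and SCSG columns show known guarantees, without logarithmic factors. For SCSG we use the revised arXiv version of [9], in which the authors corrected the original strongly convex bound.

**Upper bounds.** SGD attains the streaming rates with the variance measured only at the optimum [10, 14], and these rates are optimal for independent samples [16]. Sampling without replacement has similar one-pass guarantees [12]. One shuffled epoch with a constant stepsize has worst-case error $\Omega(1/n)$ on strongly convex problems [11].

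At budget $1.1n$, the minimax rates in Table 1 can also be reached by warm-starting a short SVRG epoch [8] with SGD. What is new at that budget is the lower bound. In the convex case, the rapid gain from successive epochs also underlies the $n\log\log n$ upper bound of [13]. An epoch that needs a full gradient and further inner steps does not fit in a budget $T\le n$.

**Lower bounds.** Woodworth and Srebro [15] treat all randomized algorithms, but determine the number of evaluations only up to constant or logarithmic factors. The closest result for $\kappa\ll n$ is that of Hannah et al. [6]. They obtain complexity $\Theta\big(n+n\log(1/\epsilon)/\log(n/\kappa)\big)$, with a lower bound for a class of oblivious algorithms. In terms of error this is $(\kappa/n)^{\Theta(T/n)}$, and Corollary 3 identifies the exponent for the class considered here. For estimating a mean, the optimality of (2) is classical [2]. The same factor is used to choose SVRG batch sizes in [7].

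**Techniques.** The gradient table comes from SAGA [5]. Importance sampling and the SGD recursion follow [10, 14]. Hiding directions through flat regions and random rotations follows [15], and masking by a convex "wall" is an idea from [3]. Lemma 3 is a standard type of conditioning argument; compare [4]. The new parts are the allocation of queries in Algorithm 1 and the nested construction in Lemma 4.

## B Technical Proofs

### B.1 Lemmas

Let $\varphi_i(x)=f_i(x)-f_i(x^*)-\langle\nabla f_i(x^*),x-x^*\rangle$. These functions are convex, and their average is $f(x)-f(x^*)$. With $\mu\ge0$, they satisfy the standard inequalities

$$\|\nabla\varphi_i(x)\|^2\le2L\varphi_i(x),\qquad \frac\mu2\|x-x^*\|^2\le\varphi_i(x)\le\langle\nabla\varphi_i(x),x-x^*\rangle-\frac\mu2\|x-x^*\|^2.\tag{4}$$

**Lemma 1** (Lemma 1 of [9]) *If $\xi_1,\dots,\xi_n$ sum to zero, their mean over a uniform subset of size $B$ has second moment $\frac{n-B}{(n-1)B}\cdot\frac1n\sum_i\|\xi_i\|^2$.*

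**Lemma 2** *Consider a run of length $N$ in a closed convex set $\mathcal X\ni x^*$, along $\nu_t=w_t\nabla\varphi_{i_t}(x_t)+\xi_t$. Let $\mathcal F_t$ be the history before step $t$, and suppose*

$$0\le w_t\le3,\quad \mathbb E(w_t|\mathcal F_t)=1,\quad \mathbb E\|\xi_t\|^2\lesssim V,\quad \mathbb E\|\mathbb E(\xi_t|\mathcal F_t)\|^2\lesssim V/N.$$

*Put $d_t=\mathbb E\,w_t\varphi_{i_t}(x_t)$ and $q_t=\mathbb E\|x_t-x^*\|^2$.*

*(a) If $\mathcal X$ is a ball of radius $\sqrt{D_0}$ and $\eta_t=\frac1{12L}\wedge\sqrt{D_0/(VN)}$, then*

$$\frac1N\sum_td_t\lesssim\frac{LD_0}N+\sqrt{\frac{D_0V}N}.$$

*(b) Assume **A2**, $N\ge\kappa$, $q_1\lesssim V/(\mu L)$ and $\eta_t=4/\{\mu(t+48\kappa)\}$. Then for $1\le s\le N$,*

$$\sum_t t\,d_t\lesssim\frac{NV}\mu,\qquad\sum_t\sqrt t\,d_t\lesssim\frac{\sqrt N\,V}\mu,\qquad\sum_{t>s}d_t\lesssim\frac V\mu\log\frac{eN}s.$$

**Proof [Lemma 2]** By (4), $\|\nu_t\|^2\le12Lw_t\varphi_{i_t}(x_t)+2\|\xi_t\|^2$. For any $\eta_t\le1/(12L)$, expanding the square and using (4) again gives

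$$\eta_td_t\le(1-\mu\eta_t)q_t-q_{t+1}-2\eta_t\mathbb E\langle\xi_t,x_t-x^*\rangle+2\eta_t^2\mathbb E\|\xi_t\|^2.\tag{5}$$

In case (a), $q_1\le4D_0$ and $|\mathbb E\langle\xi_t,x_t-x^*\rangle|\lesssim\sqrt{D_0V/N}$. Summing (5) proves the claim.

In case (b), $2|\mathbb E\langle\xi_t,x_t-x^*\rangle|\le\mu q_t/2+O(V/(\mu N))$. With $a_t=t+48\kappa-1\lesssim N$, inequality (5) yields

$$a_td_t\le\frac\mu4\{(a_t-1)a_tq_t-a_t(a_t+1)q_{t+1}\}+O(V/\mu).$$

Telescoping gives $\sum_{t\le s}(t+\kappa)d_t\lesssim(s+\kappa)V/\mu$ for every $s\le N$. Hence the sum of $d_t$ over any range $s\le t<2s$ is $O(V/\mu)$. All three bounds follow by summing over dyadic ranges. ∎

For the lower bounds, the variable consists of finitely many blocks $u_b\in\mathbb R^d$. In each block, let $P$ be the projection onto the space $Z$ spanned by the first $2n+2$ coordinates.

**Lemma 3** *Suppose that block $b$ of $\nabla f_i(u)$ is always a multiple of $u_b$ plus a specified vector $c_b(i,u)\in Z$. Run any algorithm on the functions $f_i(O^\top x)$, where $O$ applies an independent Haar orthogonal matrix $O_b$ to each block. Let $u_t=O^\top x_t$ correspond to query $t$, with the output counted as $t=T+1$.*

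*For every $\eta\in(0,1]$ and all sufficiently large $d$, the following holds with probability at least $1/2$. For all $t$ and $b$, and all $z\in Z$ orthogonal to the vectors $c_b$ of the first $t-1$ queries,*

$$|\langle z,u_{t,b}\rangle|\le\eta\|z\|\,\|u_{t,b}\|.\tag{6}$$

**Proof [Lemma 3]** Fix the algorithm's randomness. We reveal each $O_b$ on a growing subspace $S_b$, initially zero. By invariance of Haar measure, given what has been revealed, the matrices remain independent and uniform among those with the revealed restrictions.

At time $t$, choose a unit vector $x'\perp O_bS_b$ such that $x_{t,b}\in O_bS_b+\mathbb Rx'$. Reveal $w_{t,b}=O_b^\top x'$, which is uniform on the unit sphere of $S_b^\perp$, and add it to $S_b$. Doing this in every block determines $u_t$, and hence every $c_b$. Now reveal each $O_bc_b$ and add $c_b$ to $S_b$. This determines the oracle's answer.

For each $b$, the vectors $w_{t,b}$ are orthonormal and $\mathbb E\|Pw_{t,b}\|^2\le(2n+2)/(d-2T)$. For large $d$, Markov's inequality gives $\sum_{t,b}\|Pw_{t,b}\|^2\le\eta^2/4$ with probability at least $1/2$.

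On this event, write $u_{t,b}=c+y$, with $c$ in the span of the earlier vectors $c_b$ and $y$ in the span of the $w_{s,b}$. Then $\|Py\|\le\eta\|y\|/2$ and $\|u_{t,b}\|\ge\|y-Py\|\ge\|y\|/2$. Since $\langle z,u_{t,b}\rangle=\langle z,Py\rangle$, inequality (6) follows. ∎

The hard instance has two chains of blocks, $A_1,\dots,A_{r-1}$ and $B_1,\dots,B_r$, and a final block $F$. Each chain keeps a gate closed until a prescribed time.

Both chains start at a formal root $A_0=B_0=0$. Write $A=A_{r-1}$ and $B=B_r$. Let $b^-$ be the predecessor of a chain block $b$, and put $F^-=A$. Given an integer $1\le K<n$, set

$$K_{A_j}=K,\qquad K_{B_j}=\lfloor n/(4r)\rfloor,\qquad M=(T-r(n-K))_+.$$

Each block has a signal $s_b>0$ and a curvature $\mu_b>0$. Given $\theta>0$, define

$$R_b=\frac{s_b}{\mu_b},\quad E_b=s_bR_b,\quad E_0=\frac GL,\quad\sigma_b=\theta\sqrt{LE_{b^-}},\quad\tau=\theta\sqrt{LE_B}.$$

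**Lemma 4** *There is $\theta\in(0,1/8]$, depending only on $r$ and satisfying $(2r+1)\theta^2\le1$, with the following property. Let $n\ge4r$ and $T\le(r+\frac12)n$. Suppose that*

*(H1) $s_b=\sigma_b\sqrt{K_b}/(16n)$ and $E_b\le\theta^2E_{b^-}$ for every chain block, and $E_B\le E_A$;*

*(H2) $s_F\le\sigma_F\sqrt K/n$, $\ Ms_F^2\le\tau^2$ and $E_F\le\theta^2E_B$;*

*(H3) $\mu\le\mu_b\le L/2$ for every block, and $\sum_bR_b^2\le D_0$.*

*Then $\mathcal E(T)\ge\theta^2E_F/784$.*

**Proof [Lemma 4]** *Step 1: the functions.* Take $x_0=0$. Split the basis of $Z$ into two vectors $v,v'$ and two groups of $n$ vectors. Subtract each group's mean from its members, and call the results $e_i$ and $e_i'$. Each family sums to zero, and

$$\Big\|\sum_ic_ie_i\Big\|^2=\Big\|\sum_ic_ie_i'\Big\|^2=\sum_ic_i^2-\frac1n\Big(\sum_ic_i\Big)^2.\tag{7}$$

For each block define a wall, a score and a gate:

$$W_b(u)=\theta\max_{0\le\beta\le1}\Big(\beta s_b\|u_b\|-\frac{\beta^2E_b}2\Big),$$

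$$\gamma_b(u)=\theta s_b\langle v,u_b\rangle-W_b(u)-\frac{\theta E_b}8,\qquad H_b(y)=\max_{0\le\lambda\le1}\Big(\lambda y-\frac{\theta E_b\lambda^2}{16}\Big).$$

The wall is a Huber function. It is convex, $\theta s_b$-Lipschitz and $\theta\mu_b$-smooth, and it equals $\theta\mu_b\|u_b\|^2/2$ for $\|u_b\|\le R_b$. The derivative $H_b'(y)$ is $8y/(\theta E_b)$ clipped to $[0,1]$. At the root, put $\gamma_0=0$ and $H_0(y)=y$. Let

$$g_{b,i}=\sigma_be_i-(1+\theta)s_bv,\qquad a_i=\sigma_Fe_i+\frac{\theta s_F}2v',\qquad\zeta_i=\tau e_i'-s_Fv-\frac{\theta s_F}2v'.$$

The components are

$$\begin{aligned}f_i(u)={}&\sum_b\Big(\frac{\mu_b}2\|u_b\|^2+2W_b\Big)+\sum_{b\ne F}H_{b^-}\big(\gamma_{b^-}+\langle g_{b,i},u_b\rangle-W_b\big)\\&+H_A\Big(\gamma_A+\langle a_i,u_F\rangle-W_F+H_B\big(\gamma_B+\langle\zeta_i,u_F\rangle-W_F\big)\Big).\end{aligned}\tag{8}$$

*Step 2: convexity and smoothness.* If $W$ and $\phi+W$ are convex, then so is $H_b(\phi)+W$. Indeed, it is a maximum over $\lambda\in[0,1]$ of the convex functions $\lambda(\phi+W)+(1-\lambda)W$, shifted by constants. Each wall is subtracted exactly twice in (8), counting its appearance in a score. Applying the observation to each gate, and twice to the nested term, shows that

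$$f_i(u)-\sum_b\frac{\mu_b}2\|u_b\|^2\quad\text{is convex.}\tag{9}$$

For a non-root gate, the gradient of $H_b(\phi)$ has Lipschitz constant at most

$$\frac{8\sup\|\nabla\phi\|^2}{\theta E_b}+\operatorname{Lip}(\nabla\phi).$$

Every such gate has $\sup\|\nabla\phi\|^2=O(\theta^2LE_b)$, with an absolute constant. This follows from

$$\|\nabla\gamma_b\|^2\le4\theta^2\mu_bE_b,\qquad s_b^2\le\sigma_b^2=\theta^2LE_{b^-},\qquad s_F^2\le\tau^2=\theta^2LE_B,$$

together with $E_B\le E_A$ for the outer gate. The function in (9) is therefore $O(r\theta L)$-smooth. Choose $\theta$ so that this constant is at most $L/2$. Then each $f_i$ is $L$-smooth and $\mu$-strongly convex.

*Step 3: the optimum.* At $u^*=(R_bv)_b$ we have $\gamma_b=3\theta E_b/8$, $\nabla\gamma_b=0$ and $\nabla W_b=\theta s_bv$. The argument of each non-root gate $H_b$ is at least $3\theta E_b/8-2\theta^2E_b\ge\theta E_b/8$. So every gate has derivative one.

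It follows that $\nabla f_i(u^*)$ equals $\sigma_be_i$ in a chain block and $\sigma_Fe_i+\tau e_i'$ in block $F$. These vectors average to zero, so $u^*$ minimizes $f$. Also $G_n\le(2r+1)\theta^2G\le G$ and $\|u^*\|^2\le D_0$. Hence the instance and all its rotations are admissible.

*Step 4: the gates stay closed.* The gradients of the quadratics and walls are multiples of $u_b$. Thus Lemma 3 applies, with $c_b$ the contribution of the linear terms in (8). We call $c_b$ the vector *revealed* in block $b$. Choose $\eta\le\theta/28$ so small that

$$\eta\|g_{b,i}\|\le\theta s_b,\qquad\eta\|a_i\|\le\theta s_F,\qquad\eta(\tau+s_F)\le\theta s_F/2,$$

and work on the event (6).

For the $j$-th block $b$ of either chain, put $T_b=j(n-K_b)$, and put $T_0=0$. Note that $T_B\ge rn-n/4\ge T_A$. We claim that the gate $H_b$ is *closed*, meaning that its argument is negative, at every query $t\le T_b$.

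We use induction on $t$. Let $t\le T_b$. Since $H_b$ has been closed so far, the vectors revealed in block $b$ are multiples of the $g_{b,i}$. Nonzero ones have appeared only after time $T_{b^-}$, so they involve at most $n-K_b$ indices. By (7) and Cauchy–Schwarz, any combination $c=\sum_ic_ig_{b,i}$ of them satisfies

$$\|c\|\ge\frac{\sigma_b\sqrt{K_b}}n\Big|\sum_ic_i\Big|=16s_b\Big|\sum_ic_i\Big|\ge8|\langle v,c\rangle|.$$

The projection of $v$ onto their span therefore has norm at most $1/8$. Applying (6) to the remainder of $v$ gives $\langle v,u_b\rangle\le\|u_b\|/4$. Taking $\beta=1/4$ in the wall, we obtain $\gamma_b\le-3\theta E_b/32$.

Let $b'$ be the block of the other linear term in the argument of $H_b$. That term is at most $\theta s_{b'}\|u_{b'}\|$, for the following reasons.

- If $b\ne B$, only zero vectors have been revealed in block $b'$, and (6) applies directly.
- If $b=B$, only multiples of the $a_i$ have been revealed in block $F$. They are orthogonal to $\tau e_i'-s_Fv$, so (6) applies to that vector. The remaining part of $\zeta_i$ has norm $\theta s_F/2$.

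Taking $\beta=1$ in $W_{b'}$, this linear term minus its wall is at most $\theta E_{b'}/2\le\theta^3E_b/2$. Its sum with $\gamma_b$ is negative. This proves the claim for $b\ne A$. For $b=A$, the additional term $H_B(\cdot)$ is zero because $t\le T_B$, and the claim follows as well.

*Step 5: a direction that remains hidden.* Call a query *late* if it comes after time $T_A$. Only late queries reveal nonzero vectors in block $F$. A late query to $f_i$ reveals a multiple of $a_i+\lambda\zeta_i$, where $\lambda\in[0,1]$ is the derivative of the inner gate. Up to time $T_B$ we have $\lambda=0$.

We construct a vector orthogonal to all these revealed vectors, of the form

$$z=v+\frac{2\omega}\theta v'+\frac{s_F}{\sigma_F}\sum_iz_ie_i+\frac{s_F}\tau\sum_iz_i'e_i',\qquad\sum_iz_i=\sum_iz_i'=0.$$

Such a vector satisfies

$$\langle z,v\rangle=1,\qquad\langle z,a_i\rangle=s_F(z_i+\omega),\qquad\langle z,\zeta_i\rangle=s_F(z_i'-1-\omega).\tag{10}$$

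*Case 1: some $K$ components receive no late query.* Take $\omega=-1$ and all $z_i'=0$. Put $z_i=1-n/K$ on those $K$ components and $z_i=1$ elsewhere. Orthogonality follows from (10). Since $\sum_iz_i^2\le n^2/K$, condition (H2) gives $\|z\|^2\le2+4/\theta^2$.

*Case 2: more than $n-K$ components receive a late query.* Let $J$ be the set of components with at least two late queries, one of them after time $T_B$. There are at most $n-K+M$ late queries, so $|J|\le M$.

For $i\notin J$, all late queries to $f_i$ share one value $\lambda_i$. Put $\lambda_i=0$ if there are none. At most $3n/4$ queries come after $T_B$, so at least $n/4$ indices lie outside $J$ and have $\lambda_i=0$. Let $\bar\lambda$ be the mean of $\lambda_i$ over $i\notin J$, and put

$$\nu=\frac n{n-|J|},\qquad\chi=\frac1{1-\bar\lambda},\qquad\omega=\chi-1=\chi\bar\lambda.$$

The preceding count gives $1-\bar\lambda\ge\nu/4$. Hence $\chi\nu\le4$ and $0\le\omega\le3$. Choose

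$$(z_i,z_i')=\begin{cases}(-\omega,\ \chi),&i\in J,\\(\chi\nu\lambda_i-\omega,\ \chi(1-\nu)),&i\notin J.\end{cases}$$

Both sequences sum to zero. By (10), $z$ is orthogonal to $a_i$ and $\zeta_i$ for $i\in J$, and to $a_i+\lambda_i\zeta_i$ for $i\notin J$. Moreover, $\sum_iz_i^2\le16n$ and $\sum_iz_i'^2=\chi^2\nu|J|\le16M$. By (H2), $\|z\|^2\le33+36/\theta^2$.

*Step 6: the error.* In both cases $\|z\|\le7/\theta$. By (6), the output satisfies $|\langle z,\hat u_F\rangle|\le\|\hat u_F\|/4$. If $\|\hat u_F\|\le2R_F$, then $\langle z,R_Fv-\hat u_F\rangle\ge R_F/2$, and so

$$\|\hat u_F-R_Fv\|\ge\theta R_F/14.$$

This inequality also holds if $\|\hat u_F\|>2R_F$. By (9), the error is at least $\theta^2E_F/392$ on an event of probability at least $1/2$. Averaging over $O$ yields a fixed instance with the stated expected error. ∎

**Choice of $K$.** In both theorems we take the constant $C$ or $C_r$ large, so that $\delta_0$ is small and $\delta_0n\ge\sqrt{n\kappa}$ is large.

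If $T\le(r-\delta_0)n$, take $K=\lfloor(rn-T)/r\rfloor$. Then $M=0$ and $K\asymp\delta n$. Otherwise take $K=\lceil\delta_0n\rceil$. Then $M\lesssim\delta n$, $(K/n)^r\ge\rho/\delta$ and $\psi\asymp\rho/\delta$. In either case, reading $\kappa/0$ as $\infty$,

$$\frac{\delta_0n}{2r}\le K<n,\qquad\Big(\frac Kn\Big)^r\wedge\frac\kappa M\gtrsim\psi.\tag{11}$$

**Facts about Algorithm 1.** For the same choice of constants, $\delta\le0.6$, $k\le n$, $h\asymp n$ and $m\asymp\delta n$.

*Budget.* The algorithm makes at most $rn-5k/6+2rm$ queries. If $k>0$, this is at most $rn-\delta n\le T$. If $k=0$, it is at most $rn+\delta n/6$, while $T\ge rn+\delta n/2$.

*Redrawing.* Since $\mathbb E|U\cap\bigcup_jI_j|\le k/12$, the initial draw is accepted with probability at least $1/2$. Conditioning on acceptance at most doubles the expected error. We may therefore analyze the error with independent, unconditioned draws.

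*The sweep.* Write $S_i=\|\alpha_i-\nabla f_i(x^*)\|^2$ for the current table. A sweep has the form in Lemma 2, with $w_t=1$ and $\xi_t=\nabla f_{i_t}(x^*)-\alpha_{i_t}+\bar\alpha$. The $n$ possible values of $\xi_t$ sum to zero and have mean square at most $\frac1n\sum_iS_i$. The conditional mean of $\xi_t$ is their average over the undrawn indices, which form a uniform set of size at least $n/2$. By Lemma 1, the moment conditions of Lemma 2 hold whenever $\mathbb E\frac1n\sum_iS_i\lesssim V$.

The indices outside $I_j$ are undrawn at every step, and $\varphi_i\ge0$. Convexity therefore gives

$$\mathbb E\frac1n\sum_{i\notin I_j}\varphi_i(\bar x)\le\frac{\sum_tt\,d_t}{\sum_tt}.\tag{12}$$

By (4), the entries stored after the sweep satisfy $\mathbb ES_{i_t}\le2Ld_t$.

*The correction.* This run has $w_t=1/(np_i)\le3$, conditionally centered $\xi_t$, and $d_t=\mathbb E(f(x_t)-f(x^*))$. Its noise satisfies

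$$\mathbb E\|\xi_t\|^2\le\frac1{n^2}\mathbb E\sum_i\frac{S_i}{p_i}\lesssim\frac1{n^2}\mathbb E\Big(\sum_{s\le h}\sqrt{hs}\,S_{i_s}+n\sum_{i\notin I_j\cup U}S_i+k\sum_{i\in U}S_i\Big).\tag{13}$$

Finally, $\rho/\delta\le\delta^r$ always holds, and $\delta\le2\delta_0$ when $T\ge rn$ and $k>0$. Hence

$$\rho/\delta+\delta^r\,\mathbf 1\{k>0\}\lesssim\psi.\tag{14}$$

### B.2 Analysis of the Non-Strongly Convex Case

**Proof [Theorem 1]** Put $\Delta=\sqrt{D_0G/n}$. Then $\Delta=\rho G/L$ and $LD_0=\kappa\Delta$.

*Upper bound.* Let $\mathcal X$ be the ball of radius $\sqrt{D_0}$ around $y_0=x_0$. Use the stepsizes of Lemma 2(a), with $V=G$ in the sweep. This gives

$$\frac1h\sum_td_t\lesssim\frac{LD_0}n+\Delta\lesssim\Delta.$$

By (4) and (12), after the fill step $\mathbb E\sum_{i\notin U}S_i\lesssim nL\Delta$. The set $U$ is contained in the original uniform set, so $\mathbb E\sum_{i\in U}S_i\le kG$. By (13), we may use

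$$V'=L\Delta+\delta^2G\,\mathbf 1\{k>0\}$$

in the correction. Lemma 2(a), convexity and (14) give

$$\mathbb E(f(y_1)-f(x^*))\lesssim\frac{LD_0}{\delta n}+\sqrt{\frac{D_0V'}{\delta n}}\lesssim\Delta\Big(\frac\rho\delta+\sqrt{\frac\rho\delta+\delta\,\mathbf 1\{k>0\}}\Big)\lesssim\Delta\sqrt\psi.$$

*Lower bound.* For $r=1$ the only blocks are $B$ and $F$, and $A$ is the root. Set $R_B=R_F=\sqrt{D_0}/2$. Define $s_B$ by (H1), and take

$$s_F=\frac{\sigma_F\sqrt K}n\wedge\frac\tau{\sqrt M}\wedge\theta^2s_B,\qquad\mu_b=s_b/R_b.$$

Then $E_B\asymp\Delta=\rho E_0$, so (H1) holds for small $\rho$. Condition (H2) holds by construction. Condition (H3) holds because $\mu_F\le\mu_B\le\theta L/\kappa$. Since $\sigma_F^2\asymp G$ and $\tau^2\asymp L\Delta$, inequality (11) gives

$$E_F\gtrsim\Delta\Big(\frac Kn\wedge\frac\kappa M\Big)^{1/2}\gtrsim\Delta\sqrt\psi.$$

Lemma 4 completes the proof. ∎

### B.3 Analysis of the Strongly Convex Case

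**Proof [Theorem 2]** *Upper bound.* Take $\mathcal X=\mathbb R^d$ and use the stepsizes of Lemma 2(b). Let $y_0$ be the last iterate of $m$ steps of ordinary SGD from $x_0$, with independent uniform indices and stepsize $1/(12L)$. The assumption on $n$ ensures $m\ge12\kappa\log(e+\mu LD_0/G)$. By (5),

$$\mathbb E\|y_0-x^*\|^2\le D_0e^{-m/(12\kappa)}+\frac G{6\mu L}\lesssim\frac G{\mu L}.$$

Put $\Lambda=\log(e/\delta)$, $\beta=1\wedge\kappa\delta$ and $\Delta_j=(G/L)(\rho\Lambda)^j$. We show by induction that after $j<r$ stages,

$$\mathbb E\frac1n\sum_iS_i\lesssim L\Delta_j,\qquad\mu\,\mathbb E\|y_j-x^*\|^2\lesssim\Delta_j,\qquad\mathbb E\sum_{i\in U}S_i\lesssim kL\beta^j\Delta_j.\tag{15}$$

These bounds hold for $j=0$. Suppose that they hold for $j-1$, and put $\Delta'=\rho\Delta_{j-1}$.

Lemma 2(b) applies to the sweep with $V=L\Delta_{j-1}$, for which $V/\mu=n\Delta'$. Together with (4) and (12), it gives the following bounds after the fill step:

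$$\mu\,\mathbb E\|\bar x-x^*\|^2\lesssim\Delta',\qquad\mathbb E\sum_{i\notin I_j\cup U}S_i\lesssim nL\Delta',$$

$$\mathbb E\sum_{t\le h}\sqrt{ht}\,S_{i_t}\lesssim n^2L\Delta',\qquad\mathbb E\sum_{m<t\le h}S_{i_t}\lesssim nL\Delta'\Lambda.\tag{16}$$

The entries that remain in $U$ have not changed. By (13), Lemma 2(b) applies to the correction with

$$V'=L\Delta'+\delta^2\beta^{j-1}L\Delta_{j-1}\mathbf 1\{k>0\}.$$

It yields

$$\mathbb E(f(y_j)-f(x^*))\lesssim\frac{V'}{\mu m}\lesssim\Delta'\Big(\frac\rho\delta+\delta\beta^{j-1}\mathbf 1\{k>0\}\Big).\tag{17}$$

Since $\rho/\delta\le\delta^r\le\delta\beta^{j-1}\le1$, the right side is $O(\delta\beta^{j-1}\Delta')$. This proves the second bound in (15).

If $j<r$, then by (4) the refreshed entries have total $\sum S_i\le2nL(f(y_j)-f(x^*))$. Combining this with the bounds on the other entries proves the first bound in (15). For the entries in $U$ we can also use $S_i\le L^2\|y_j-x^*\|^2$. When $k>0$, this gives

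$$\mathbb E\sum_{i\in U}S_i\le2L(n\wedge\kappa k)\,\mathbb E(f(y_j)-f(x^*))\lesssim Ln\beta\cdot\delta\beta^{j-1}\Delta'\lesssim kL\beta^j\Delta_j.$$

The third bound is trivial when $k=0$, so the induction is complete.

Now take $j=r$ in (17). We have $\delta\beta^{r-1}=\delta^r(\kappa\wedge\delta^{-1})^{r-1}$ and $\Delta'=(G/L)\rho^r\Lambda^{r-1}$. The upper bound follows from (14).

*Lower bound.* Set every $\mu_b=\mu$, and define the chain signals recursively by (H1). Then

$$E_b=\frac{\theta^2\rho K_b}{256\,n}E_{b^-},\qquad E_A\asymp\frac GL\Big(\frac{\rho K}n\Big)^{r-1},\qquad E_B\asymp\frac GL\rho^r.$$

By (11),

$$E_B/E_A\le\rho(n/K)^{r-1}\le(2r)^{r-1}\delta_0^2\le1,$$

so (H1) holds. Choose $s_F$ as large as (H2) allows. Using (11) again,

$$E_F=\theta^2\Big(\frac{\rho K}nE_A\wedge\frac\kappa ME_B\wedge E_B\Big)\gtrsim\frac GL\rho^r\psi.$$

Every block has $R_b^2=E_b/\mu\le\theta^2G/(\mu^2n)\le\theta^2D_0$. There are $2r$ blocks and $\mu\le L/2$, so (H3) holds. Lemma 4 gives the lower bound. ∎
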